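\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nE}[1]{\|#1\|_{\E}}

\title{A Short Convergence Analysis of Stochastic Gradient Descent\\
for Nonlinear Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two main theorems of Jin, Zhou and Zou on stochastic
gradient descent for nonlinear ill-posed systems in Hilbert spaces. Their convergence rates for the
error and the residual follow from one induction in one time-dependent norm, without a bias-variance
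decomposition. The argument applies to any sufficiently small step sizes, and it gives the rates of the
Landweber method for every polynomially decaying schedule. The regularizing property is proved directly
for noisy data, and the limit is always the solution nearest to the initial guess.

\smallskip
\noindent{\bf Keywords}: stochastic gradient descent, nonlinear inverse problems, iterative
regularization, convergence rates

\smallskip
\noindent{\bf AMS Subject Classifications}: 65J20, 65J22, 47J06
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces. We consider a solvable, possibly ill-posed, system
\begin{equation}\label{eqn:system}
  F_i(x)=y_i^\dag,\qquad i=1,\ldots,n,
\end{equation}
with nonlinear maps $F_i:X\to Y$. Setting $F=n^{-1/2}(F_1,\ldots,F_n)$ and
$y^\dag=n^{-1/2}(y_1^\dag,\ldots,y_n^\dag)$ turns it into one equation $F(x)=y^\dag$ in $Y^n$. The
measured data $y^\delta=n^{-1/2}(y_1^\delta,\ldots,y_n^\delta)$ satisfy $\|y^\delta-y^\dag\|=\delta$.
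From a deterministic guess $x_1^\delta=x_1$, stochastic gradient descent (SGD) computes
\begin{equation}\label{eqn:sgd}
  x_{k+1}^\delta=x_k^\delta-\eta_kF_{i_k}'(x_k^\delta)^*\big(F_{i_k}(x_k^\delta)-y_{i_k}^\delta\big),
\end{equation}
where $\eta_k>0$ are prescribed step sizes and the indices $i_k$ are independent and uniform on
$\{1,\ldots,n\}$. Each step touches one equation, whereas a Landweber step touches all $n$.

The nonlinear Landweber method was analyzed by Hanke, Neubauer and Scherzer \cite{HNS}, and SGD for
linear inverse problems by Jin and Lu \cite{JL}. Jin, Zhou and Zou \cite{JZZ} proved that
\eqref{eqn:sgd} is regularizing under \textit{a priori} stopping rules, and obtained rates for the mean
squared error and linearized residual of each iterate. Their rate proof estimates the mean and the
variance separately. This produces double sums of correlated terms and two coupled recursions, which are
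solved first for exact and then for noisy data. Altogether it uses thirteen intermediate results.

Later work went in other directions. For linear problems, \cite{JZZ2} showed under an additional
structural assumption that a small initial step size removes the loss of rate caused by the variance,
and \cite{LM} treated general source conditions. For nonlinear problems, the closest results are those of
Q.~Jin on stochastic mirror descent. They concern exact data and a benchmark source condition
\cite{QJ1}, and a variant that skips updates and stops \textit{a posteriori} \cite{QJ2}. The latter work
obtains order optimal error bounds without Assumption \ref{ass:stoch} below, by means of an auxiliary
dual sequence, an exponentially weighted energy and Fenchel--Rockafellar duality. We know of no later
work that shortens the proof of the pair of estimates in \cite{JZZ}.

Our proof of the rates rests on three observations.
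\begin{itemize}
\item[(a)] If each stochastic gradient is centered at its \emph{conditional} mean, then all the sampling
noise, including its nonlinear part, is a martingale difference. No double sums arise.
\item[(b)] Let $t_k=1+\sum_{j<k}\eta_j$. The squared norm $\|F'(x^\dag)e\|^2+t_k^{-1}\|e\|^2$ controls
both the error and the residual, and the iteration smooths in this norm at the same rate as in the
residual alone. One induction is therefore enough.
\item[(c)] When decay is measured in $t_k$ instead of $k$, the nonlinearity and the sampling noise are
bounded by the same elementary sum, whatever the schedule.
\end{itemize}

The remaining ingredients are known. Variation of constants followed by induction is the scheme of
\cite{HNS}, and telescoping the data error is classical for the Landweber method. Martingale
decompositions are standard in online learning \cite{YP,TY}. Bounding the sampling noise by earlier
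residuals appears in \cite{JL,JZZ} and, for noiseless least squares, in \cite{VPF}. For the regularizing
property we borrow the choice of an index with small residual from \cite{HNS}, and the way we use the
range of $F'(x^\dag)^*$ is related to \cite{QJ1}. No result from these papers is assumed below.

We write $x^\dag$ for the solution of \eqref{eqn:system} nearest to $x_1$, and put
\[
  K=F'(x^\dag),\quad B=K^*K,\quad e_k=x_k^\delta-x^\dag,\quad r_k=F(x_k^\delta)-y^\delta,\quad
  \nE{Z}=\E[\|Z\|^2]^{1/2}.
\]
The $\sigma$-algebra generated by $i_1,\ldots,i_{k-1}$ is $\F_k$. Every random variable below takes
finitely many values. Section \ref{sec:main} states the results, Section \ref{sec:conv} proves the
regularizing property, and Section \ref{sec:rate}, which is independent of Section \ref{sec:conv},
proves the rates. Section \ref{sec:conc} comments on the hypotheses. Two deterministic lemmas are proved
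in the appendix.

\section{Main results and discussions}\label{sec:main}

The hypotheses are those of \cite{JZZ}, except that we also allow $\nu=\frac12$. Numbered statements of
\cite{JZZ} refer to its arXiv version.

\begin{assumption}\label{ass:sol}
The maps $F_i$ and the solution $x^\dag$ have the following properties.
\begin{itemize}
\item[\rm(i)] Each $F_i$ is continuously differentiable on $X$, and $L=\max_i\sup_x\|F_i'(x)\|<\infty$.
\item[\rm(ii)] {\rm(Tangential cone condition.)} For some $\eta\in(0,\frac12)$ and all $x,\tilde x\in X$,
\[
  \|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta\|F(x)-F(\tilde x)\|.
\]
\item[\rm(iii)] {\rm(Range invariance.)} For all $x\in X$ we have $F'(x)=R_xK$, where the operators
$R_x=\mathrm{diag}(R_x^1,\ldots,R_x^n)$ on $Y^n$ are uniformly bounded and $\|R_x-I\|\le c_R\|x-x^\dag\|$.
\item[\rm(iv)] {\rm(Source condition.)} $x^\dag-x_1=B^\nu w$ for some $\nu\in(0,\frac12]$ and $w\in X$.
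\end{itemize}
\end{assumption}

Condition (ii) implies
\begin{equation}\label{eqn:equiv}
  \tfrac12\|F(x)-F(\tilde x)\|\le\|F'(\tilde x)(x-\tilde x)\|\le\tfrac32\|F(x)-F(\tilde x)\|.
\end{equation}
Thus, if $\tilde x$ is any solution, the solution set is the closed affine space
$\tilde x+\mathcal N(F'(\tilde x))$, where $\mathcal N$ denotes the kernel. In particular, $x^\dag$
exists and is unique, and
\begin{equation}\label{eqn:perp}
  e_1\in\mathcal N(K)^\perp=\overline{\mathrm{range}(K^*)}.
\end{equation}

\begin{assumption}\label{ass:step}
One of the following holds.
\begin{itemize}
\item[\rm(i)] $\eta_kL^2<1$ for all $k$, and $\sum_k\eta_k=\infty$.
\item[\rm(ii)] $\eta_k=\eta_0k^{-\alpha}$, where $0<\alpha<1$ and $\eta_0L^2\le1$.
\end{itemize}
\end{assumption}

The first theorem is the regularizing property.

\begin{theorem}\label{thm:conv}
Suppose that Assumptions \ref{ass:sol}(i)--(ii) and \ref{ass:step}(i) hold. If $k(\delta)\to\infty$ and
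$\delta^2\sum_{j=1}^{k(\delta)}\eta_j\to0$ as $\delta\to0^+$, then
$\E[\|x_{k(\delta)}^\delta-x^\dag\|^2]\to0$.
\end{theorem}

\begin{remark}
This contains \cite[Theorem 2.1]{JZZ}, which asserts convergence to some solution, and identifies it as
$x^\dag$ if $\mathcal N(K)\subset\mathcal N(F'(x))$ for all $x$. Lemma \ref{lem:dom} shows that this
inclusion is automatic.
\end{remark}

For the rates, \cite{JZZ} adds a mean square form of range invariance.

\begin{assumption}\label{ass:stoch}
There are $\theta\in(0,1]$ and $c_R>0$ such that, for all $k$, all $G:X\to Y^n$ and all $s\in[0,1]$,
both $T=R_{x^\dag+se_k}$ and $T=R_{x^\dag+se_k}^*$ satisfy
\[
  \nE{(I-T)G(x_k^\delta)}\le c_R\nE{e_k}^\theta\,\nE{G(x_k^\delta)}.
\]
\end{assumption}

The next theorem is \cite[Theorem 2.2]{JZZ}, with the normalization $\|B\|\le1$ adopted there.

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{ass:sol}, \ref{ass:step}(ii) and \ref{ass:stoch} hold, that $\|B\|\le1$,
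and that $\|w\|$ and $\eta_0$ are sufficiently small. Then for $\epsilon\in(0,\frac\alpha2)$ and all
$k\le k^*=\lfloor(\|w\|/\delta)^{\frac{2}{(2\nu+1)(1-\alpha)}}\rfloor$,
\[
  \E[\|e_k\|^2]\le c^*k^{-\min(2\nu(1-\alpha),\,\alpha-\epsilon)}\|w\|^2,\qquad
  \E[\|Ke_k\|^2]\le c^*k^{-\min((1+2\nu)(1-\alpha),\,1-\epsilon)}\|w\|^2,
\]
with $c^*$ independent of $k$, $\delta$ and $w$. For $\delta=0$ we read $k^*=\infty$.
\end{theorem}

We deduce it from a stronger statement, which is better suited to induction. Recall that
$t_k=1+\sum_{j<k}\eta_j$, and fix $\kappa=1/2000$. We have not optimized this value.

\begin{theorem}\label{thm:general}
Suppose that Assumptions \ref{ass:sol} and \ref{ass:stoch} hold, that $\|B\|\le1$, and that
\begin{equation}\label{eqn:small}
  n\sup_j\eta_j\le\kappa^2\qquad\mbox{and}\qquad c_R\|w\|^\theta\le\kappa\theta\nu .
\end{equation}
Then, for every $k$ with $\delta\,t_k^{\nu+1/2}\le\|w\|$,
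\begin{equation}\label{eqn:claim}
  \E[\|e_k\|^2]+t_k\,\E[\|Ke_k\|^2]\le16\,\|w\|^2\,t_k^{-2\nu}.
\end{equation}
\end{theorem}

\begin{remark}
We shall obtain Theorem \ref{thm:rate} with $c^*=16\eta_0^{-1-2\nu}$ and with the entries
$\alpha-\epsilon$ and $1-\epsilon$ deleted from the minima. Hence, for $0<\delta\le\|w\|$ and every
$\alpha\in(0,1)$, we have $\E[\|e_{k^*}\|^2]=O(\delta^{\frac{4\nu}{2\nu+1}})$ and
$\E[\|Ke_{k^*}\|^2]=O(\delta^2)$. These are the orders known for the Landweber method \cite{HNS}.
Theorem \ref{thm:general} also covers constant and nonmonotone step sizes.
\end{remark}

All the proofs use the following form of \eqref{eqn:sgd}. Let $Q_j$ be $n$ times the orthogonal
projection of $Y^n$ onto its $i_j$th factor. Then
\begin{equation}\label{eqn:iter}
  e_{j+1}=e_j-\eta_jF'(x_j^\delta)^*Q_jr_j .
\end{equation}
Moreover $\|Q_j\|\le n$, and every $\F_j$-measurable $q$ with values in $Y^n$ satisfies
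\begin{equation}\label{eqn:Q}
  \E[Q_jq\,|\,\F_j]=q,\qquad \E[\|Q_jq\|^2\,|\,\F_j]=n\|q\|^2 .
\end{equation}

\section{Convergence of SGD}\label{sec:conv}

In this section the hypotheses of Theorem \ref{thm:conv} are in force. We show that the error is small
at one index before the stopping index, and that it can hardly grow afterwards. The first lemma compares
each derivative with $K$.

\begin{lemma}\label{lem:dom}
For all $x,h\in X$ we have $\|F'(x)h\|\le3\|Kh\|$.
\end{lemma}
\begin{proof}
Let $s>0$. Applying \eqref{eqn:equiv} with base point $x$, and then with base point $x^\dag$, gives
\[
  s\|F'(x)h\|\le\tfrac32\|F(x+sh)-y^\dag\|+\tfrac32\|F(x)-y^\dag\|\le3s\|Kh\|+6\|K(x-x^\dag)\|.
\]
Divide by $s$ and let $s\to\infty$.
\end{proof}

The second lemma is the usual energy inequality; compare \cite{HNS} and \cite[Proposition 3.1]{JZZ}.

\begin{lemma}\label{lem:energy}
With $\beta=\frac12-\eta$, we have
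$\nE{e_{j+1}}^2+\beta\eta_j\nE{r_j}^2\le\nE{e_j}^2+3\beta^{-1}\eta_j\delta^2$.
\end{lemma}
\begin{proof}
The cone condition gives $\|F'(x_j^\delta)e_j-r_j\|\le\eta\|r_j\|+\frac32\delta$. Expanding the square
in \eqref{eqn:sgd} and using $\eta_jL^2\le1$, we find
\begin{align*}
  \E[\|e_{j+1}\|^2\,|\,\F_j]-\|e_j\|^2
  &\le-2\eta_j\langle F'(x_j^\delta)e_j,r_j\rangle+\eta_j^2L^2\|r_j\|^2\\
  &\le\eta_j\big(-2\beta\|r_j\|^2+3\delta\|r_j\|\big).
\end{align*}
Insert $3\delta\|r_j\|\le\beta\|r_j\|^2+3\beta^{-1}\delta^2$ and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Put $k=k(\delta)$. Then $t_k\to\infty$ and $\delta^2t_k\to0$, so we may assume $k\ge2$ and
$\delta^2t_k\le1$. Below, $c$ denotes constants depending only on $\eta$, $n$ and $\|e_1\|$. Summing
Lemma \ref{lem:energy}, and using $\|Ke_j\|\le\frac32(\|r_j\|+\delta)$ from \eqref{eqn:equiv}, we get
\begin{equation}\label{eqn:summed}
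  \max_{j\le k}\nE{e_j}^2+\sum_{j<k}\eta_j\big(\nE{r_j}^2+\nE{Ke_j}^2\big)\le c .
\end{equation}
Since $\sum_{j<k}\eta_j/t_j\ge\sum_{j<k}\ln(t_{j+1}/t_j)=\ln t_k$, some deterministic index $\ell<k$
satisfies
\[
  t_\ell\nE{Ke_\ell}^2\le c/\ln t_k .
\]
Fix $v\in Y^n$. By \eqref{eqn:iter},
$e_\ell=(e_1-K^*v)+K^*v-\sum_{j<\ell}\eta_jF'(x_j^\delta)^*Q_jr_j$. Take the inner product with $e_\ell$
and apply Lemma \ref{lem:dom}. On every sample path,
\[
  \|e_\ell\|^2\le\|e_1-K^*v\|\,\|e_\ell\|+\Big(\|v\|+3n\sum_{j<\ell}\eta_j\|r_j\|\Big)\|Ke_\ell\| .
\]
Now take expectations and use the Cauchy--Schwarz inequality, noting that
$\sum_{j<\ell}\eta_j\nE{r_j}\le c\,t_\ell^{1/2}$ by \eqref{eqn:summed}. Together with Lemma
\ref{lem:energy}, summed over $\ell\le j<k$, this yields
\[
  \nE{e_k}^2\le\nE{e_\ell}^2+c\,\delta^2t_k
  \le c\Big(\|e_1-K^*v\|+\frac{1+\|v\|}{\sqrt{\ln t_k}}+\delta^2t_k\Big).
\]
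Hence $\limsup_{\delta\to0^+}\nE{e_{k(\delta)}}^2\le c\|e_1-K^*v\|$. By \eqref{eqn:perp}, the infimum of
the right side over $v$ is zero.
\end{proof}

\section{Convergence rates}\label{sec:rate}

\subsection{Recursion on the error}

We view SGD as the linear Landweber iteration for $K$ with three inputs: the data error
$\xi=y^\delta-y^\dag$, a nonlinear remainder $u_j$, and the sampling noise $m_j$. The bounds on the last
two are analogues of \cite[Lemmas 4.1 and 4.5]{JZZ}.

\begin{lemma}\label{lem:rec}
Under Assumptions \ref{ass:sol}(i), \ref{ass:sol}(iii) and \ref{ass:stoch}, we can write
\begin{equation}\label{eqn:rec}
  e_{j+1}=(I-\eta_jB)e_j+\eta_jK^*(\xi+u_j+m_j),
\end{equation}
where $m_j$ is $\F_{j+1}$-measurable and $\E[m_j\,|\,\F_j]=0$. If $\rho_j:=c_R\nE{e_j}^\theta\le1$, then
with $b_j=\nE{Ke_j}+\delta$,
\[
  \nE{u_j}\le3\rho_jb_j\qquad\mbox{and}\qquad\nE{m_j}\le4\sqrt n\,b_j .
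\]
\end{lemma}
\begin{proof}
Define
\[
  q_j=R_{x_j^\delta}^*r_j,\qquad u_j=Ke_j-\xi-q_j,\qquad m_j=q_j-Q_jq_j .
\]
The diagonal operator $R_x^*$ commutes with $Q_j$, so
$F'(x_j^\delta)^*Q_jr_j=K^*Q_jq_j=K^*(Ke_j-\xi-u_j-m_j)$. Thus \eqref{eqn:iter} is \eqref{eqn:rec}. By
\eqref{eqn:Q}, $\E[m_j\,|\,\F_j]=0$ and $\nE{m_j}^2=(n-1)\nE{q_j}^2$.

The fundamental theorem of calculus gives
\[
  Ke_j-\xi-r_j=\int_0^1(I-R_{x^\dag+se_j})Ke_j\,{\rm d}s .
\]
By Assumption \ref{ass:stoch} with $G(x)=K(x-x^\dag)$, we get $\nE{Ke_j-\xi-r_j}\le\rho_jb_j$, and so
$\nE{r_j}\le2b_j$. The same assumption with $G(x)=F(x)-y^\delta$ gives $\nE{r_j-q_j}\le2\rho_jb_j$.
Therefore $\nE{u_j}\le3\rho_jb_j$ and $\nE{q_j}\le4b_j$.
\end{proof}

\subsection{Proof of the rates}

For a fixed $k\ge1$, define
\begin{equation}\label{eqn:notation}
  S=(B+t_k^{-1}I)^{1/2},\qquad \Pi_j=\prod_{j<i<k}(I-\eta_iB),\qquad d_j=1+\sum_{j<i<k}\eta_i
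  \qquad(0\le j<k),
\end{equation}
and $\mu_j=\min(t_j,d_j)$ for $1\le j<k$. Thus $\mu_j$ measures the time from step $j$ to the nearer end
of the run. Note that $d_0=t_k$ and $\|Sh\|^2=\|Kh\|^2+t_k^{-1}\|h\|^2$. From now on, $\sum_j$ runs over
$1\le j<k$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
Put $\omega_j=\|w\|t_j^{-\nu-1/2}$ and $\sigma=\theta\nu$. We must show that $\delta\le\omega_k$ implies
$\nE{Se_k}\le4\omega_k$. We use strong induction on $k$. The argument includes the case $k=1$, in which
all sums are empty.

For $j<k$ we have $\delta\le\omega_k\le\omega_j$, so \eqref{eqn:claim} holds at $j$. Hence
$b_j\le5\omega_j$ and, by \eqref{eqn:small}, $\rho_j\le4\kappa\sigma t_j^{-\sigma}\le1$. Lemma
\ref{lem:rec} gives
\begin{equation}\label{eqn:inputs}
  \nE{u_j}\le60\kappa\sigma\mu_j^{-\sigma}\omega_j,\qquad \nE{m_j}\le20\sqrt n\,\omega_j .
\end{equation}
Solve \eqref{eqn:rec} starting from $e_1=-B^\nu w$. With the deterministic operators $H_j=S\Pi_jK^*$,
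\[
  Se_k=-S\Pi_0B^\nu w+\sum_j\eta_jH_j\xi+\sum_j\eta_jH_ju_j+\sum_j\eta_jH_jm_j
  =:{\rm I}+{\rm II}+{\rm III}+{\rm IV}.
\]
Lemma \ref{lem:spectral} gives $\|{\rm I}\|\le2\omega_k$ and
$\|{\rm II}\|\le\sqrt2\,\delta\le\sqrt2\,\omega_k$. Combined with the first inequality of Lemma
\ref{lem:sum}, it also gives
\begin{equation}\label{eqn:kernel}
  \|H_j\|\,\omega_j\le2d_j^{-1}\omega_j\le4\mu_j^{-1}\omega_k .
\end{equation}
By the triangle inequality, \eqref{eqn:inputs}, \eqref{eqn:kernel} and the second inequality of Lemma
\ref{lem:sum},
\[
  \nE{{\rm III}}\le240\kappa\sigma\,\omega_k\sum_j\eta_j\mu_j^{-1-\sigma}\le960\kappa\,\omega_k .
\]
The summands of ${\rm IV}$ are martingale differences, and hence orthogonal in mean square. The same
estimates and $n\eta_j\le\kappa^2$ yield
\[
  \nE{{\rm IV}}^2=\sum_j\eta_j^2\nE{H_jm_j}^2\le(80\kappa\,\omega_k)^2\sum_j\eta_j\mu_j^{-2}
  \le(160\kappa\,\omega_k)^2 .
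\]
Altogether $\nE{Se_k}\le(2+\sqrt2+1120\kappa)\,\omega_k\le4\omega_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\|w\|$ and $\eta_0$ be so small that \eqref{eqn:small} holds and $\eta_0\le\frac{1-\alpha}2$. Then
$\eta_j\le(1-\alpha)(j+1)^{-\alpha}\le(j+1)^{1-\alpha}-j^{1-\alpha}$. Also $t_k\ge k\eta_k$, because the
step sizes decrease and are at most $1$. Hence
\[
  \eta_0k^{1-\alpha}\le t_k\le k^{1-\alpha}.
\]
For $k\le k^*$, the upper bound gives $\delta\,t_k^{\nu+1/2}\le\|w\|$, so Theorem \ref{thm:general}
applies. Inserting the lower bound into \eqref{eqn:claim}, we obtain
\[
  \E[\|e_k\|^2]\le16\eta_0^{-2\nu}k^{-2\nu(1-\alpha)}\|w\|^2,\qquad
  \E[\|Ke_k\|^2]\le16\eta_0^{-1-2\nu}k^{-(1+2\nu)(1-\alpha)}\|w\|^2 .
\]
These imply both assertions, with $c^*=16\eta_0^{-1-2\nu}$.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

Both main theorems of \cite{JZZ} have been proved under their original hypotheses, with somewhat
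stronger conclusions and with no separate treatment of exact data. Two of these hypotheses deserve
comment. Lemma \ref{lem:dom} uses that the cone condition holds on all of $X$, as assumed in \cite{JZZ},
and its proof does not apply to a cone condition on a ball. Assumption \ref{ass:stoch} enters only in
Lemma \ref{lem:rec}, where it separates the size of $I-R_x$ from that of the residual. We have not
removed it. In view of \cite{QJ2}, it is natural to ask for an equally short proof of \eqref{eqn:claim}
from Assumption \ref{ass:sol} and smallness conditions alone.

\appendix
\section{Auxiliary estimates}

We use the notation \eqref{eqn:notation}, and assume only $\|B\|\le1$ and $0<\eta_j\le1$. The first
lemma adapts the standard bounds for the Landweber filter to the weight $S$.

\begin{lemma}\label{lem:spectral}
For $0\le j<k$ and $0<p\le\frac12$,
\[
  \|S\Pi_jB^p\|\le2d_j^{-p-1/2},\qquad \|S\Pi_jK^*\|\le2d_j^{-1},\qquad
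  \Big\|\sum_{i=1}^{k-1}\eta_iS\Pi_iK^*\Big\|\le\sqrt2 .
\]
\end{lemma}
\begin{proof}
Any bounded operator $T$ on $X$ satisfies $\|TK^*\|^2=\|TBT^*\|=\|TB^{1/2}\|^2$. So we may replace $K^*$
by $B^{1/2}$ and, by the spectral theorem, $B$ by a number $\lambda\in[0,1]$. The product
$\pi_j=\prod_{j<i<k}(1-\eta_i\lambda)$ satisfies
\[
  0\le\pi_j\le\prod_{j<i<k}\frac1{1+\eta_i\lambda}\le\frac1{1+\lambda(d_j-1)}\le\frac2{1+\lambda d_j}.
\]
Since $d_j\le t_k$ and $p+\frac12\le1$, we also have
\[
  (\lambda+t_k^{-1})^{1/2}\lambda^p\le(\lambda+d_j^{-1})^{p+1/2}\le d_j^{-p-1/2}(1+\lambda d_j).
\]
Multiplying the two gives the first bound, and the second is the case $p=\frac12$. For the third, let
$g=\sum_{i=1}^{k-1}\eta_i\pi_i\in[0,t_k]$. As $\lambda\eta_i\pi_i=\pi_i-\pi_{i-1}$, we have
$\lambda g=1-\pi_0\le1$. Thus $(\lambda+t_k^{-1})\lambda g^2\le2$.
\end{proof}

\begin{lemma}\label{lem:sum}
For $1\le j<k$ and $\gamma,\sigma\in(0,1]$,
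\[
  d_j^{-1}t_j^{-\gamma}\le2\mu_j^{-1}t_k^{-\gamma}\qquad\mbox{and}\qquad
  \sum_{i=1}^{k-1}\eta_i\mu_i^{-1-\sigma}\le\frac4\sigma .
\]
\end{lemma}
\begin{proof}
Since $t_j+d_j=t_k+1-\eta_j\ge t_k$, we have $d_jt_j\ge\mu_jt_k/2$. Hence
$d_jt_j^\gamma=d_j^{1-\gamma}(d_jt_j)^\gamma\ge\mu_jt_k^\gamma/2$, which is the first inequality. The
intervals $[t_i,t_i+\eta_i]$, $1\le i<k$, tile $[1,t_k]$ and have length at most $1$. Therefore
\[
  \sum_{i=1}^{k-1}\eta_it_i^{-1-\sigma}\le\int_1^\infty\max(1,s-1)^{-1-\sigma}\,{\rm d}s
  =1+\frac1\sigma\le\frac2\sigma .
\]
The intervals $[d_i,d_i+\eta_i]$ also tile $[1,t_k]$, so the same bound holds with $d_i$ in place of
$t_i$. Adding the two bounds gives the second inequality.
\end{proof}

\end{document}
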